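\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\amb}{\textnormal{opt}_{\textnormal{amb}}}
\newcommand{\bat}{\textnormal{opt}_{\textnormal{bat}}}
\newcommand{\com}{\textnormal{com}}
\newcommand{\unc}{\textnormal{unc}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The price of delayed ambiguous reinforcement for deterministic and randomized learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the delayed ambiguous reinforcement model of (Auer and Long, Machine Learning, 1999), a learner guesses $r$ labels per round and is told only whether all of them are right. We determine the price of this feedback. Consider families with $k$ labels and standard mistake bound $M$, let $\mu=(1-\frac1k)r$, and let $r\to\infty$. For $M\ge(1+\varepsilon)\mu$, the worst-case deterministic mistake bound is $(1+o(1))(M-\mu)k^r\ln(kr)$. The worst-case randomized mistake bound is a staircase: it is $(\lfloor\lambda\rfloor+o(1))k^r$ when $M/\mu$ tends to a non-integer $\lambda$. We also find the randomized bound up to an absolute constant factor for all $k$, $r$, and $M$. These formulas hold whether the inputs of a round arrive together or one at a time. However, the two protocols separate if the adversary may change the hidden function between rounds while staying consistent with its feedback. Then the staircase persists when the inputs arrive together, but when they arrive one at a time and $k$ is fixed, randomization saves only a factor of $k+o(1)$.
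\end{abstract}

\section{Introduction}

This paper concerns the mistake-bound model of online learning \cite{angluin, littlestone}. A learner and an adversary both know a family $F$ of functions from a set $X$ to $Y=\{0,1,\dots,k-1\}$, where $k\ge2$. The adversary hides some $f\in F$ and presents inputs, and the learner guesses their labels. In the standard model the true label is revealed after each guess, and $\optstd(F)$ is the least mistake bound that a deterministic learner can guarantee. The price of a weaker kind of feedback is the amount by which this bound can grow. For example, if the learner hears only YES or NO after each guess, then it can grow by a factor of $(1+o(1))k\ln k$ as $k\to\infty$, and no more \cite{long, geneson}.

Auer and Long \cite{auer} introduced a model in which one bit of feedback is shared by many guesses. In each round of \emph{$r$-delayed ambiguous reinforcement}, the learner receives $r$ inputs and must answer each one before seeing the next. It then hears YES if all $r$ answers were right and NO otherwise, and each NO counts as one mistake. In the \emph{batched} version, the $r$ inputs of a round arrive together. This version is called bandit learning of $\textnormal{CART}_r(F)$ in \cite{feng, gt}. For $r,M\ge1$, let $\amb(k,r,M)$ and $\bat(k,r,M)$ be the largest optimal deterministic mistake bounds in the delayed and batched models, over all families with $k$ labels and $\optstd(F)\le M$. Clearly $\bat\le\amb$.

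For $k=2$, Auer and Long proved the upper bound $2(\ln 2r)2^rM$. Geneson and Tang \cite{gt} lowered it to $(1+o(1))2^rM\ln r$, and they also proved the upper bound $(1+o(1))k^rM\ln k$ for fixed $r$ and $k\to\infty$. In the other direction, Feng et al.\ \cite{feng} obtained $(1-o(1))(M-2r)k^r\ln k$ for $k\to\infty$, and their results on non-decreasing functions give a lower bound of order $2^rM$ in the delayed model for $k=2$ and large $M$. These lower bounds leave open whether the factor $\ln r$ is needed.

Our answers involve the expected number of errors in $r$ random guesses and the volume of a Hamming ball,
\[\mu=\left(1-\frac1k\right)r\qquad\text{and}\qquad N(m)=\sum_{i=0}^{m}\binom ri(k-1)^i.\]
From now on, $o(1)$ is with respect to $r$. It may depend on a fixed $\varepsilon>0$, and $k$ and $M$ may vary with $r$ unless we say otherwise. For $M\ge(1+\varepsilon)\mu$, we prove that both $\amb(k,r,M)$ and $\bat(k,r,M)$ are
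\[(1+o(1))(M-\mu)\,k^r\ln(kr).\]
Thus the factor $\ln r$ is needed, even for a sequence of batches fixed in advance. On the other hand, the first $\mu$ units of $M$ contribute nothing to the leading term. For $M\le r$, the bounds of \cite{gt} are $N(M)-1$ and $(rk)^M$, which can be exponentially far apart. We show that the first is within a factor of $O(M\ln(kr))$ of the truth, and within a factor of $O_\varepsilon(\ln 2r)$ when $M\le(1-\varepsilon)\mu$.

Next we allow the learner to randomize, and we count expected mistakes. It now matters when the hidden function is chosen. A \emph{committed} adversary chooses it before the game. An \emph{uncommitted} adversary chooses it anew at the start of each round, among the functions in $F$ that are consistent with all earlier feedback. This corresponds to the adaptive adversary of Filmus et al.\ \cite{filmus}. Both adversaries know the learning algorithm, see its guesses, and choose inputs adaptively. We mark the resulting worst-case bounds with the superscripts $\com$ and $\unc$.

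Filmus et al.\ showed that the randomized bound is $\Theta(kM)$ when $r=1$. Applying their theorem with $k^r$ labels gives $O(k^rM)$ for batches. We know of no earlier bounds specific to randomized learners in the delayed model. We prove that $\amb^\com$, $\bat^\com$, and $\bat^\unc$ are all
\[\Theta\left(\left(1+\frac Mr\right)N(M)\right)\]
for every $k$, $r$, and $M$, with absolute constants. More precisely, all three are $(\lfloor\lambda\rfloor+o(1))k^r$ if $M/\mu$ tends to a non-integer $\lambda$, and they are $(1+o(1))k^rM/\mu$ if $M/\mu\to\infty$. The fourth quantity behaves differently. For fixed $k$ and $M\ge(1+\varepsilon)\mu$, we prove that
\[\amb^\unc(k,r,M)=(1+o(1))(M-\mu)\,k^{r-1}\ln r.\]
The following table gives the resulting price per unit of $M$, up to a factor of $1+o(1)$, when $k=2$ and $M/r\to\infty$.

\begin{center}
\begin{tabular}{l|c|c}
 & batched & delayed\\ \hline
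deterministic learner & $2^r\ln r$ & $2^r\ln r$\\
randomized learner, committed adversary & $2^{r+1}/r$ & $2^{r+1}/r$\\
randomized learner, uncommitted adversary & $2^{r+1}/r$ & $2^{r-1}\ln r$
\end{tabular}
\end{center}

Section~\ref{s:tools} sets up the tools for our learning algorithms, and Section~\ref{s:family} constructs one family of functions which gives all three asymptotic lower bounds. Deterministic learners are treated in Section~\ref{s:det} and randomized learners in Section~\ref{s:rand}. Section~\ref{s:unc} handles delayed inputs from an uncommitted adversary, and Section~\ref{s:discuss} lists the cases that remain open.

\section{Upper bound tools}\label{s:tools}

The earlier upper bounds use a weighted vote \cite{LW} among copies of a standard learner, in which a copy that errs is split into several lighter copies \cite{auer, long, gt}. Following Daniely and Helbertal \cite{daniely}, we regard a copy as a subfamily of $F$ whose weight is exponential in its mistake bound. The new step in this section is to minimize the total weight over all covers. This allows copies to merge as well as split, and it limits how much weight can vote for any one guess.

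Fix $F$ with $\optstd(F)\le M$, a parameter $0<\eta\le\frac1{10}$, and $\beta=kr/\eta$. For $z\in Y^r$, let $|z|$ be the number of nonzero entries of $z$.\\

\noindent{\bf Default labels.} For nonempty $C\subseteq F$, write $L(C)=\optstd(C)$ and $C_{x,v}=\{f\in C:f(x)=v\}$. For each $x$, at most one label $v$ has $C_{x,v}\ne\emptyset$ and $L(C_{x,v})=L(C)$, since otherwise the adversary could force $L(C)+1$ mistakes by starting with $x$ \cite{littlestone}. We call this label the \emph{default} of $C$ at $x$. If there is no such label, or if $C$ is empty, then the default is $0$.

Given inputs $x_1,\dots,x_r$, the \emph{children} of $C$ are the nonempty families $C_{x_i,v}$ for which $v$ is not the default of $C$ at $x_i$. There are fewer than $kr$ children, and each has mistake bound at most $L(C)-1$. Together they contain every $f\in C$ that differs from the default at some $x_i$.\\

\noindent{\bf Trees.} Within a round, a deterministic adversary strategy is a complete $k$-ary tree of depth $r$ with an input at each internal node. The learner's guesses select a leaf $y\in Y^r$. For $U\subseteq F$, let $U_y$ be the set of $f\in U$ that agree with all $r$ labeled inputs on the path to $y$. The sets $U_y$ partition $U$, and the guess $y$ earns a YES exactly when the hidden function lies in $F_y$.

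Let $x_1,\dots,x_r$ be the inputs on the path to $y$. Let $z_i\in Y$ be the difference modulo $k$ between $y_i$ and the default at $x_i$ of $\{f\in U:f(x_j)=y_j\text{ for all }j<i\}$. We call $z$ the \emph{offset} of $y$ with respect to $U$, and we call $|z|$ its \emph{level}. The next lemma is a form of the usual encoding of a function by the mistakes of an optimal learner \cite{bps}.

\begin{lemma}\label{lem:level}
In every tree, exactly $N(m)$ leaves have level at most $m$. If $y$ has level $\ell$ and $U_y\neq\emptyset$, then $L(U_y)\le L(U)-\ell$. Moreover, the learner can reach the leaf with any prescribed offset without knowing the tree.
\end{lemma}

\begin{proof}
The label $y_i$ can be recovered from $z_i$, $x_i$, and the earlier part of the path. So the map $y\mapsto z$ is a bijection of $Y^r$ that can be inverted online. Each nonzero $z_i$ lowers the mistake bound of the remaining family by at least $1$.
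\end{proof}

\noindent{\bf The potential.} For $U\subseteq F$, let $\Phi(U)$ be the minimum of $\sum_C\beta^{L(C)}$ over all finite collections of nonempty families $C\subseteq F$ whose union contains $U$. The minimum exists because only finitely many such sums are at most $\beta^M$. The function $\Phi$ is monotone and subadditive, $\Phi(\emptyset)=0$, and $1\le\Phi(U)\le\beta^M$ for nonempty $U$.

Given a tree, define the \emph{gain} of a leaf $y$ by $g(y)=\Phi(U)-\Phi(U\setminus U_y)$. Each member $C$ of a fixed optimal cover of $U$ has weight $\beta^{L(C)}$, and it votes for the leaf reached by following its own defaults. Let $w(y)$ be the total weight that votes for $y$, so that $\sum_y w(y)=\Phi(U)$.

\begin{lemma}\label{lem:gain}
Every leaf has $g(y)\ge(1-\eta)w(y)$. For every integer $j\ge0$, the leaves of level at least $M-j$ have total gain at most $N(M)\beta^j$.
\end{lemma}

\begin{proof}
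Replace each member $C$ that votes for $y$ with its children for the inputs on the path to $y$. The children have total weight at most $kr\beta^{L(C)-1}=\eta\beta^{L(C)}$, and the new collection covers $U\setminus U_y$. This proves the first claim.

By subadditivity, $g(y)\le\Phi(U_y)$. By Lemma~\ref{lem:level}, at most $N(M)$ of the sets $U_y$ are nonempty, and $\Phi(U_y)\le\beta^j$ if $y$ has level at least $M-j$.
\end{proof}

\section{Lower bound construction}\label{s:family}

We want a family whose labels on each batch stay almost uniformly distributed over $Y^r$, even after a long run of wrong guesses. On most of the $r$ positions, each function has a fixed vector of labels. A set containing almost all such vectors can be learned with about $\mu$ mistakes. On the remaining positions, each function has another fixed vector, one entry of which is changed at random in each batch. Locating a change reveals about $\log_2(kr)$ bits about the function. Changes only increase labels, and this will ensure that almost every mistake of a standard learner locates one.

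We first record a bound for unions. See \cite{abms} for the binary case.

\begin{lemma}\label{lem:union}
A union of $J$ families, each with standard mistake bound at most $s$, has standard mistake bound at most $3(s+\log_2J)$.
\end{lemma}

\begin{proof}
Give each nonempty family $C$ weight $2^{L(C)}$, and guess the label that is the default for the most weight. After a mistake, restrict every family to the true label. At least half of the weight had the wrong default, so the total weight is multiplied by at most $\frac34$. It starts at no more than $2^sJ$ and never falls below $1$.
\end{proof}

\begin{thm}\label{thm:family}
Fix $\varepsilon>0$, and let $r$ be sufficiently large. Suppose that $M\ge(1+\varepsilon)\mu$, and let $T=\lceil k^rM\ln(kr)\rceil$. There exist a finite family $F$ with $\optstd(F)\le M$, a distribution on $F$, and a sequence of $T$ batches with the following property. For every $h\le T$ and all guesses $y_1,\dots,y_h\in Y^r$ for the first $h$ batches, the probability that all $h$ guesses are wrong is at least
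\[(1-o(1))\left(e^{-(1+o(1))h/k^r}-e^{-(1-o(1))(M-\mu)\ln(kr)}\right).\]
The $o(1)$ terms are uniform in $k$, $M$, $h$, and the guesses.
\end{thm}

\begin{proof}
Call the smallest $k_0=\lceil k/2\rceil$ labels \emph{low} and the other $k_1=\lfloor k/2\rfloor$ labels \emph{high}. Set
\[s=\left\lceil\frac r{\ln r}\right\rceil,\qquad \zeta=s^{-1/3},\qquad u=\lceil4\ln(ks)\rceil,\qquad Q=\left\lfloor\frac{sk_1}u\right\rfloor,\]
\[d=\left\lfloor\left(1-\frac1{\sqrt{\ln r}}\right)(M-\mu)\right\rfloor,\qquad n=Q^{d-1},\qquad q=(1-\zeta)\frac{sk_0k_1}k.\]
Note that $r\le2M$ and $M-\mu\ge\frac{\varepsilon}{1+\varepsilon}M$. Also $q\to\infty$, $\ln Q=(1-o(1))\ln(kr)$, and $\ln n=(1-o(1))(M-\mu)\ln(kr)$.

A \emph{center} is a vector $c\in Y^s$ with at least $(1-\zeta)sk_0/k$ low entries. A \emph{tail} is a vector $z\in Y^{r-s}$ with at most $\mu+r^{2/3}$ nonzero entries. By Hoeffding's inequality, the number of pairs $(c,z)$ is $(1-o(1))k^r$.

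For each $t\in[T]$ and $a\in[n]$, independently choose a list $\Lambda(t,a)$ of $u$ independent uniformly random pairs $(i,v)$, where $i\in[s]$ and $v$ is high. Given a center $c$, find the first pair $(i,v)$ in this list for which $c_i$ is low, and change $c_i$ to $v$. If there is no such pair, make no change. Call the resulting vector $c^{t,a}$.

For a fixed center, $c^{t,a}$ takes each value with probability at most $1/q$. Indeed, if a change is made, then it is uniform among at least $q$ possibilities, and the probability of no change is at most $(3/4)^u\le1/(ks)$. Let $p=1-1/q$, and put
\[b=\lfloor(1-\zeta)(q-1)\ln n\rfloor,\qquad J=\lceil d\log_Q(Tks)\rceil+2=O(M^2).\]
We claim that the lists can be chosen with two properties.
\begin{enumerate}
\item[(a)] For any $d$ triples $(t,i,v)$ with distinct values of $t$, there are fewer than $J$ values of $a$ such that $(i,v)$ occurs in $\Lambda(t,a)$ for all $d$ triples.
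\item[(b)] For any center $c$ and any $j\le b$ pairs $(t,y)\in[T]\times Y^s$ with distinct values of $t$, there are at least $(1-\zeta)np^j$ values of $a$ such that $c^{t,a}\ne y$ for all $j$ pairs.
\end{enumerate}
In (a), each $a$ qualifies with probability at most $Q^{-d}$. So (a) fails with probability at most $(Tks)^d(nQ^{-d})^J=(Tks)^dQ^{-J}\le\frac14$.

In (b), the values of $a$ qualify independently, each with probability at least $p^j\ge e^{-b/(q-1)}\ge n^{\zeta-1}$. By the Chernoff bound, (b) fails with probability at most
\[k^s(1+Tk^s)^b\exp(-\zeta^2n^\zeta/2).\]
Both $\zeta^{-2}$ and the logarithm of $k^s(1+Tk^s)^b$ are bounded by a fixed polynomial in $k$ and $M$, whereas $n^\zeta\ge k^{\Omega_\varepsilon(M^{2/3})}$. So this probability is $o(1)$, which proves the claim. Fix lists that satisfy (a) and (b).

The domain consists of $[T]\times[s]$ and $r-s$ further inputs $e_1,\dots,e_{r-s}$. Batch $t$ is $(t,1),\dots,(t,s),e_1,\dots,e_{r-s}$. For each center $c$, tail $z$, and $a\in[n]$, the family $F$ contains the function whose labels on batch $t$ are $(c^{t,a},z)$ for every $t$. The distribution on $F$ comes from choosing $(c,z,a)$ uniformly.\\

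\noindent{\bf The standard mistake bound.} The learner answers repeated inputs from memory. It guesses $0$ on each new input $e_i$, which costs at most $\mu+r^{2/3}$ mistakes. On $[T]\times[s]$ it works in two phases.

In the first phase, its guess for a new input $(t,i)$ is the least label seen so far in position $i$, or $0$ if there is none. Call an observed input \emph{exposed} if a smaller label than its own has been seen in the same position. All labels in position $i$ are at least $c_i$. So if $(t,i)$ is exposed and has label $v$, then $(i,v)$ is the change made in batch $t$. In particular, $(i,v)$ occurs in $\Lambda(t,a)$, and different exposed inputs have different values of $t$.

Every mistake in a previously visited position creates a new exposed input. If the true label is larger than the guess, then the current input is exposed. If it is smaller, then an input that carried the old minimum becomes exposed. The first phase ends once at least $d$ inputs are exposed, so it has at most $s+d$ mistakes. By (a), fewer than $J$ values of $a$ then remain possible.

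If we fix $a$ and the set of low positions of $c$, then all of the changes are known, and every unchanged input in position $i$ has label $c_i$. The corresponding functions on $[T]\times[s]$ can be learned with $s$ mistakes. In the second phase, the learner applies Lemma~\ref{lem:union} to the union of these families, of which there are at most $2^sJ$. Altogether, for large $r$,
\[\optstd(F)\le\mu+r^{2/3}+d+7s+3\log_2J\le M.\]
The last inequality holds because $r^{2/3}+7s+3\log_2J=o(M/\sqrt{\ln r})$.\\

\noindent{\bf The probability of $h$ wrong guesses.} Say that a guess \emph{hits} $(c,z)$ if it ends with $z$ and its first $s$ entries either equal $c$ or are obtained from $c$ by changing one low entry to a high one. A guess that hits anything has at most $sk_1/k+\zeta s+1$ high entries among its first $s$. Hence the number of pairs that it hits is at most
\[1+k_0\left(\frac{sk_1}k+\zeta s+1\right)=(1+o(1))q.\]
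Let $j(c,z)$ be the number of $t\le h$ for which $y_t$ hits $(c,z)$. Its average over all pairs is at most $(1+o(1))qh/k^r$.

A guess that does not hit $(c,z)$ is wrong for every triple $(c,z,a)$. So the fraction of $a\in[n]$ for which all $h$ guesses are wrong is at least $(1-\zeta)(p^{j(c,z)}-p^b)$. This follows from (b) when $j(c,z)\le b$, and otherwise the expression is negative. By convexity, the average of $p^{j(c,z)}$ is at least $e^{-(1+o(1))h/k^r}$. Finally, $p^b\le e^{-b/q}=e^{-(1-o(1))(M-\mu)\ln(kr)}$.
\end{proof}

\section{Deterministic learners}\label{s:det}

Let $S=\sum_{m=0}^{M-1}N(m)$. If $Z$ is binomial with parameters $r$ and $1-\frac1k$, then $S=k^r\,\E\max(M-Z,0)$. Since $Z$ has mean $\mu$ and variance at most $r$,
\begin{equation}\label{eq:S}
S\le k^r(M-\mu+\sqrt r)\qquad\text{when }M\ge\mu.
\end{equation}

\begin{thm}\label{thm:detupper}
For all $k$, $r$, $M$, and $0<\eta\le\frac1{10}$,
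\[\amb(k,r,M)\le\frac{S\ln(kr/\eta)}{1-2\eta}+\frac{2N(M)}\eta+M.\]
\end{thm}

\begin{proof}
Let $U$ be the set of functions that are consistent with the feedback so far, and let $\tau_j=N(M)\beta^j/\eta$. Note that $\Phi(U)$ never increases and is less than $\tau_M$.

Suppose first that $\tau_j\le\Phi(U)<\tau_{j+1}$, where $0\le j<M$. By Lemma~\ref{lem:gain}, in every tree the gains add up to at least $(1-\eta)\Phi(U)$, and the leaves of level at least $M-j$ contribute at most $\eta\Phi(U)$. There are $N(M-j-1)$ other leaves. Thus every tree has a leaf with
\begin{equation}\label{eq:good}
g(y)\ge\frac{(1-2\eta)\Phi(U)}{N(M-j-1)}.
\end{equation}

The learner can reach such a leaf even though it does not see the tree. Indeed, the gain depends only on the $r$ labeled inputs of the round. So trying to attain \eqref{eq:good} is a game of perfect information with $2r$ moves, and by backward induction one of the players has a winning strategy. A winning strategy for the adversary would be a tree in which no leaf satisfies \eqref{eq:good}. Therefore the learner has one, and it plays that strategy.

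Each NO now multiplies $\Phi(U)$ by at most $e^{-(1-2\eta)/N(M-j-1)}$. Hence the learner makes at most $1+N(M-j-1)(\ln\beta)/(1-2\eta)$ mistakes while $\tau_j\le\Phi(U)<\tau_{j+1}$. Summing over $j$ gives the first and last terms of the bound.

Now suppose that $\Phi(U)<\tau_0$. Every tree has a leaf with $w(y)\ge1$, and therefore with gain at least $1-\eta\ge\frac12$. As before, the learner can reach such a leaf. So it makes at most $2\tau_0$ further mistakes.
\end{proof}

\begin{thm}\label{thm:det}
Fix $\varepsilon>0$. If $M\ge(1+\varepsilon)\mu$, then both $\amb(k,r,M)$ and $\bat(k,r,M)$ are $(1+o(1))(M-\mu)k^r\ln(kr)$.
\end{thm}

\begin{proof}
For the upper bound, take $\eta=1/\ln r$ in Theorem~\ref{thm:detupper}, and use \eqref{eq:S}, $N(M)\le k^r$, and $M-\mu\ge\varepsilon r/2$.

For the lower bound, the adversary presents the batches of Theorem~\ref{thm:family} and always says NO. The probability in that theorem is positive for some $h=(1-o(1))(M-\mu)k^r\ln(kr)$, whatever the guesses are. So some function in $F$ is consistent with the first $h$ answers.
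\end{proof}

Theorem~\ref{thm:detupper} also narrows the gap from \cite{gt} for small $M$.

\begin{cor}\label{cor:small}
For all $k$, $r$, and $M$,
\[N(M)-1\le\bat(k,r,M)\le\amb(k,r,M)=O(N(M)M\ln(kr)).\]
If $M\le(1-\varepsilon)\mu$, then $\amb(k,r,M)=O_\varepsilon\left(N(M)\left(1+\frac{M\ln(kr)}{kr}\right)\right)$.
\end{cor}

\begin{proof}
The lower bound is from \cite{gt}: take the functions on $r$ inputs with at most $M$ nonzero labels, and repeat the batch consisting of those inputs. Theorem~\ref{thm:detupper} with $\eta=\frac1{10}$ gives the upper bound $O(N(M)+S\ln(kr))$, and $S\le MN(M)$.

If $M\le(1-\varepsilon)\mu$, let $\rho=\frac M{(k-1)(r-M)}$. Comparing consecutive terms in the definition of $N$ shows that $N(m-1)\le\rho N(m)$ for $1\le m\le M$. Since $r-M\ge\max(r/k,\varepsilon r)$, we have $\rho\le1-\varepsilon$ and $\rho\le\frac{2M}{\varepsilon kr}$. Therefore $S\le\frac\rho{1-\rho}N(M)\le\frac{2M}{\varepsilon^2kr}N(M)$.
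\end{proof}

\section{Randomized learners}\label{s:rand}

A uniformly random guess earns a YES once in $k^r$ rounds on average. Almost all leaves have level close to $\mu$, so by Lemma~\ref{lem:level} a typical YES lowers the standard mistake bound by about $\mu$ or more. This explains the staircase.

The difficulty is that the game has unbounded length, so the learner cannot afford to guess randomly in rounds whose answer it already knows. Our learner does so only after its copies disagree. In the delayed model this may be too late, since it may already have given a wrong label. To handle this, we slightly increase the weight of the copies that it overruled, even though the feedback does not show that they were right. A related device appears in the work of Chase and Mehalel on apple tasting \cite{cm}.

\begin{thm}\label{thm:randupper}
For all $k$, $r$, $M$, integers $\ell\ge0$, and $0<\eta\le\frac1{10}$, both $\amb^\com(k,r,M)$ and $\bat^\unc(k,r,M)$ are at most
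\[\frac1{1-5\eta}\left(\left\lfloor\frac M{\ell+1}\right\rfloor N(M)+\frac{2N(\ell)M\ln(kr/\eta)}{\eta^2}\right).\]
\end{thm}

\begin{proof}
We start with delayed inputs and a committed adversary with hidden function $f$. Let $\theta=\eta^2/N(\ell)$. Let $\pi$ be the distribution on $Y^r$ which is uniform on $\{z:|z|\le M\}$ with probability $1-\eta$, and uniform on $\{z:|z|\le\ell\}$ with probability $\eta$.

The learner keeps the set $U$ of functions consistent with the feedback. It also keeps a finite list of \emph{copies}, each of which is a nonempty family $C\subseteq F$ with a weight $w_C$. Let $W$ be their total weight. Initially the only copy is $F$, with weight $1$. A copy \emph{agrees} with a sequence of guessed labels if they are all its defaults. To \emph{split} $C$ is to replace it with its children for the inputs of the current round, each with weight $w_C/\beta$. The children weigh at most $\eta w_C$ in total.

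In each round, for as long as possible, the learner chooses its next label so that copies of total weight at least $(1-\eta)W$ agree with all of its labels in the round. If this becomes impossible at the $j^{\text{th}}$ input, then the learner \emph{explores}. It draws $z$ from $\pi$ and answers the remaining inputs using the offsets $z_j,\dots,z_r$ with respect to $U$. The copies are then updated as follows.
\begin{enumerate}
\item[(i)] Suppose that the learner did not explore. After a YES, nothing changes. After a NO, all copies that agree with the whole guess are split. This multiplies $W$ by at most $2\eta$.
\item[(ii)] Suppose that it explored and heard YES. All copies that do not agree with the whole guess are split. They weigh more than $\eta W$, so $W$ is multiplied by at most $1-\eta/2$.
\item[(iii)] Suppose that it explored and heard NO. Each copy that does not agree with the first $j-1$ labels has its weight multiplied by $1+\theta$. Every other copy $C$ is kept, and its children are added with weight $\theta w_C/\beta$ each. This multiplies $W$ by at most $1+2\eta\theta$.
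\end{enumerate}

Let $\Psi=\sum_{C\ni f}w_C\beta^{-L(C)}$, where the sum is over copies. Then $\Psi\le W$, and initially $\Psi\ge\beta^{-M}$. A copy is split only when one of its defaults in the round is wrong. If it contains $f$, then so does one of its children, and that child contributes at least as much to $\Psi$. Hence $\Psi$ never decreases.

Moreover, if the learner explores and one of its first $j-1$ labels is wrong, then (iii) multiplies $\Psi$ by at least $1+\theta$. Indeed, each copy that contains $f$ either has its weight multiplied by $1+\theta$, or it agrees with the wrong label and acquires a child that contains $f$.

Condition on the past and on any randomness of the adversary, so that the current round is described by a tree. Before $z$ is drawn, it is already determined whether the learner explores, and if so, what $j$ and the first $j-1$ labels are. Let $z^*$ be the offset of the leaf $y$ with $f\in U_y$. By Lemma~\ref{lem:level}, $|z^*|\le M$. If the learner explores and its first $j-1$ labels are right, then it hears YES with probability at least $\pi(z^*)$.

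Stop the game after any fixed number of rounds. Let $n_0$ count the mistakes in rounds without exploration. Among the rounds with exploration, let $n_1$ count those with an error in the first $j-1$ labels. Of the others, let $n_2$ count those with $|z^*|\le\ell$, and let $n_3$ count those with $|z^*|>\ell$. The number of mistakes is at most $n=n_0+n_1+n_2+n_3$.

Each round counted by $n_3$ gives a YES with probability at least $(1-\eta)/N(M)$, and such a YES lowers $L(U)$ by at least $\ell+1$. Therefore
\begin{equation}\label{eq:outer}
\E n_3\le\frac1{1-\eta}\left\lfloor\frac M{\ell+1}\right\rfloor N(M).
\end{equation}
Let $R$ be the number of uses of (ii). Each round counted by $n_2$ gives a YES with probability at least $\eta/N(\ell)$, so $\eta\,\E R\ge\theta\,\E n_2$. At the end of the game,
\[\beta^{-M}(1+\theta)^{n_1}\le\Psi\le W\le(2\eta)^{n_0}(1-\eta/2)^R(1+2\eta\theta)^n.\]
Taking logarithms gives $n_0+\frac\theta2n_1+\frac\eta2R\le M\ln\beta+2\eta\theta n$. Taking expectations and dividing by $\theta/2$, we obtain
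\[\E n-\E n_3\le\frac{2M\ln\beta}\theta+4\eta\,\E n.\]
Together with \eqref{eq:outer}, this proves the bound on $\amb^\com$.

For batches, the learner can tell at the start of a round whether some whole guess agrees with copies of weight at least $(1-\eta)W$. If so, it makes that guess, and otherwise it explores with $j=1$. Thus $n_1=0$. The argument for $\Psi$ applies to any function that is consistent with all of the feedback, so $W\ge\beta^{-M}$ even against an uncommitted adversary. The rest of the proof is unchanged, with $z^*$ defined by the function chosen for the current round.
\end{proof}

For the lower bounds, we use the following observation. Suppose that we have a family $G$, a distribution on $G$, and a finite sequence of batches. Suppose also that for each $h\le H$, any fixed guesses for the first $h$ batches are all wrong with probability at least $p_h$. Take the product of $m$ copies of $G$ on disjoint domains. Choose the $m$ parts of the hidden function independently, and present the batches for one part after another. If we condition on the learner's randomness and on the earlier parts, then its guesses for the current part form a fixed sequence until the first YES. Hence
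\begin{equation}\label{eq:blocks}
\bat^\com(k,r,M)\ge m\sum_{h=1}^Hp_h\qquad\text{whenever }m\cdot\optstd(G)\le M.
\end{equation}
Note also that $\bat^\com$ is at most both $\amb^\com$ and $\bat^\unc$.

\begin{thm}\label{thm:randall}
For all $k\ge2$ and $r,M\ge1$, each of $\amb^\com(k,r,M)$, $\bat^\com(k,r,M)$, and $\bat^\unc(k,r,M)$ is $\Theta((1+M/r)N(M))$, with absolute constants.
\end{thm}

\begin{proof}
Let $t=\min(M,r)$, and write $N=N(M)=N(t)$. For the lower bound, let $G$ consist of the $N$ functions on $r$ inputs with at most $t$ nonzero labels. With the uniform distribution and a single repeated batch, we can take $p_h=1-h/N$ for $h\le N$. Then \eqref{eq:blocks} gives $\lfloor M/t\rfloor(N-1)/2=\Omega((1+M/r)N)$.

For the upper bound, apply Theorem~\ref{thm:randupper} with $\eta=\frac1{10}$ and $\ell=\lfloor t/16\rfloor$. The first term is $O(NM/t)$. Let $x=(k-1)r/t\ge1$. Since $\binom ri\ge\binom ti(r/t)^i$, we have $N\ge(1+x)^t$. The usual estimate for a sum of binomial coefficients gives
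\[N(\ell)\le(16ex)^{t/16}\le(1+x)^{t/2}\le\sqrt N.\]
Also $N\ge\max(2^t,kr/2)$, so $t\ln(10kr)=O(\ln^2N)=O(\sqrt N)$. Thus the second term is $O(NM/t)$ as well, and $M/t\le1+M/r$.
\end{proof}

\begin{thm}\label{thm:stair}
Let $r\to\infty$. If $M/\mu$ tends to a finite non-integer $\lambda$, then each of the three quantities in Theorem~\ref{thm:randall} is $(\lfloor\lambda\rfloor+o(1))k^r$. If $M/\mu\to\infty$, then each is $(1+o(1))k^rM/\mu$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:randupper} with $\eta=1/r$ and $\ell=\lfloor\mu-r^{2/3}\rfloor$. Hoeffding's inequality gives $N(\ell)\le k^re^{-2r^{1/3}}$. Every vector counted by $N(\ell)$ has a zero entry, so also $N(\ell)\le rk^{r-1}$. Taking the geometric mean,
\begin{equation}\label{eq:inner}
N(\ell)\le k^re^{-r^{1/3}}\sqrt{r/k}.
\end{equation}
Thus the second term in Theorem~\ref{thm:randupper} is $o(k^rM/r)$. Since $\ell+1=(1-o(1))\mu$ and $N(M)\le k^r$, both upper bounds follow.

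For the lower bounds, fix $\varepsilon>0$, and let $G$ be the family from Theorem~\ref{thm:family} with $M_0=\lceil(1+\varepsilon)\mu\rceil$ in place of $M$. Summing the probabilities in that theorem over $1\le h\le k^r\ln r$ gives $(1-o(1))k^r$. So \eqref{eq:blocks} gives the lower bound $(1-o(1))\lfloor M/M_0\rfloor k^r$. If $\lambda$ is a finite non-integer and $\varepsilon$ is small enough, then $\lfloor M/M_0\rfloor=\lfloor\lambda\rfloor$ for large $r$. If $M/\mu\to\infty$, let $\varepsilon$ tend to $0$.
\end{proof}

\section{Delayed inputs from an uncommitted adversary}\label{s:unc}

The proof of Theorem~\ref{thm:randupper} needs either a fixed hidden function or a view of the whole batch. Without both, the adversary can spend the first input of each round to cancel the benefit of randomization on the other $r-1$. We show that this is also asymptotically its best strategy.

\begin{thm}\label{thm:unc}
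Fix $k\ge2$ and $\varepsilon>0$. If $M\ge(1+\varepsilon)\mu$, then
\[\amb^\unc(k,r,M)=(1+o(1))(M-\mu)k^{r-1}\ln r.\]
\end{thm}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:family} with $r-1$, $M-1$, and $\varepsilon/2$. This gives a family $G$ and $H=(1-o(1))(M-\mu)k^{r-1}\ln r$ batches of length $r-1$, such that any guesses for these batches are all wrong for some member of $G$. Add new inputs $x_0,x_1,x_2,\dots$. Let $F$ consist of all extensions of members of $G$ that have label $1$ on at most one $x_t$ with $t\ge1$, and label $0$ on all other new inputs. Then $\optstd(F)\le M$.

Fix a learner and $\gamma>0$. The first input of round $t$ is $x_t$. Before the round, the adversary computes the probability, given the history, that the learner will guess a nonzero label for $x_t$.

If this probability is at least $\gamma$, then the round is \emph{easy}. The adversary chooses a function that vanishes on all new inputs, and it completes the round with $r-1$ repetitions of $x_0$. The learner errs with probability at least $\gamma$.

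Otherwise the round is \emph{hard}. The adversary chooses a function with label $1$ on $x_t$, and it completes the round with the next unused batch for $G$. If the learner guesses $0$ for $x_t$, then the answer is NO. The adversary stops after $H$ hard rounds, or after a hard round in which the learner guesses a nonzero label for $x_t$.

These choices are legal. Before round $t$, some member of $G$ makes all earlier guesses for the batches wrong. Every extension of that member in $F$ which vanishes on $x_1,\dots,x_{t-1}$ is consistent with all of the feedback.

The probability of a nonzero first guess in some hard round is at most $\gamma H$. If this does not happen, then either the learner errs in $H$ hard rounds, or there are infinitely many easy rounds and it almost surely errs infinitely often. So it makes at least $(1-\gamma H)H$ mistakes in expectation. Letting $\gamma\to0$ proves the lower bound.

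For the upper bound, let $\eta=1/\ln r$ and $\ell=\lfloor\mu-r^{2/3}\rfloor$, and define $\pi$ as in the proof of Theorem~\ref{thm:randupper}. In each round, the learner fixes an optimal cover of the set $U$ of consistent functions and looks at the first input. There are two cases.

Suppose that members of total weight at least $(1-\eta)\Phi(U)$ have the same default $v$ at this input. Then the learner guesses $v$. By Lemma~\ref{lem:gain}, in every continuation of the tree the leaves that begin with $v$ have total gain at least $(1-2\eta)\Phi(U)$, and one of them has gain at least $\frac12$. At most $N'(m)$ of them have level at most $m$, where $N'$ is defined like $N$ with $r-1$ in place of $r$. So if $\tau_j\le\Phi(U)<\tau_{j+1}$, then one of them has gain at least $(1-3\eta)\Phi(U)/N'(M-j-1)$. The learner finishes the round as in the proof of Theorem~\ref{thm:detupper}. By that proof and \eqref{eq:S} for $r-1$, the number of mistakes in rounds of this kind is at most
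\[\frac{\ln\beta}{1-3\eta}\sum_{m=0}^{M-1}N'(m)+\frac{2k^r}\eta+M\le(1+o(1))(M-\mu)k^{r-1}\ln r.\]

In the other case, the learner draws an offset from $\pi$ and uses it for the whole round. Whatever its first guess is, members of total weight more than $\eta\Phi(U)$ have a different default. After a YES, restricting these members to the true first label divides their weights by at least $\beta$. So $\Phi(U)$ is multiplied by at most $1-\eta/2$, which can happen at most $2M(\ln\beta)/\eta$ times.

It follows that the expected number of rounds of the second kind whose true leaf has level at most $\ell$ is at most $2N(\ell)M(\ln\beta)/\eta^2$. The expected number whose true leaf has a larger level is bounded as in \eqref{eq:outer}. By \eqref{eq:inner}, the total is $O(k^rM/r)$, which is $o((M-\mu)k^{r-1}\ln r)$ because $k$ is fixed.
\end{proof}

\section{Discussion}\label{s:discuss}

For fixed $k$ and $M\ge(1+\varepsilon)\mu$, our results show that randomization reduces the worst-case number of mistakes by a factor of $\Theta(r\ln r)$, provided that the adversary is committed or the inputs are batched. When neither holds, the factor is $k+o(1)$. Two ranges of the parameters are not fully settled.

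The first is the deterministic bound for $M$ near or below $\mu$. For $M\le(1-\varepsilon)\mu$, Corollary~\ref{cor:small} gives $\Theta_\varepsilon(N(M))$ whenever $M=O(kr/\ln(kr))$. However, for $k=2$ and $M=\lfloor r/4\rfloor$ it leaves a multiplicative gap of order $\ln r$. Is $\amb(2,r,\lfloor r/4\rfloor)=O(N(\lfloor r/4\rfloor))$? The second is the shape of the steps in Theorem~\ref{thm:stair}. When $M/\mu$ tends to a positive integer $m$, monotonicity in $M$ places the randomized bound between $(m-1-o(1))k^r$ and $(m+o(1))k^r$, and it remains to describe the transition.

Finally, our deterministic learner computes optimal covers and solves a game in every round, so it is far from efficient. It would be interesting to know how much of the saving from $M$ to $M-\mu$ survives under the operation caps of Geneson, Li, and Tang \cite{glt}.

\end{document}
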